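# DENOISE FIRST OR AVERAGE FIRST? MINIMAX THEORY FOR THE MEAN OF MISALIGNED SPECTRA

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of the mean of $M$ spectra that belong to a common class but differ from one another, each being observed in Gaussian white noise of known level $\sigma$. For an arbitrary class in $\mathbb R^n$, we bound the minimax squared error in terms of the minimax risks for one spectrum. If one spectrum can be denoised with risk $H\tau^{2\gamma}$ at every noise level $\tau\le\sigma$, where $0<\gamma\le1$, the mean can be estimated with risk $O(H\sigma^{2\gamma}M^{-\min(\gamma,1/2)})$, with an extra logarithm when $\gamma=1/2$. The exponent of $M$ cannot be improved in general. For sparse spectra with bounded peak displacements, and for Besov bodies with $p\le2$, we find up to constants the minimax risk and the best risks obtainable by denoising only before, or only after, averaging. On sparse spectra both orders can lose a factor $\sqrt M$, while an explicit rule that thresholds both before and after averaging is rate optimal. We also find the exact asymptotic risks for $s$ freely moving peaks among $n$ positions, when $\log(2M)$ is negligible with respect to both $s$ and $\log(n/s)$.

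**Key words:** mean spectrum, misalignment, minimax risk, wavelet thresholding, sparsity, Besov bodies, bias-variance trade-off.

## 1 Introduction

A time-of-flight experiment produces many noisy spectra, and the peaks due to a given protein do not fall at the same $m/z$ value in all of them. The mean spectrum is used to detect peaks, to anchor the alignment and to compare groups of patients. Morris *et al.* [18] compute it by averaging the raw spectra and denoising the result. Antoniadis, Bigot, Lambert-Lacroix and Letué [1, Section 3.1] argue that misaligned spectra should be denoised first and averaged afterwards. They support this with simulations and with a Hölder risk bound whose statement does not involve the number of spectra. This leaves open which order is better, whether either is optimal, and how much is gained by adding spectra that are not aligned.

We study these questions in the model

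$$Y^k=\theta^k+\sigma z^k,\qquad k=1,\dots,M,\tag{1}$$

where the $z^k$ are independent standard Gaussian vectors, $\sigma$ is known, and the signals $\theta^k\in\mathbb R^n$ are unknown. Coordinates may be intensities or wavelet coefficients. The target is the mean spectrum $\bar\theta=M^{-1}\sum_k\theta^k$. It equals the reference spectrum of [1] when there is no misalignment. We do not attempt to recover an unwarped template.

When the signals are all equal, or lie in a convex class, averaging first is optimal. Classes of spiky signals are far from convex, since the mean of $M$ spectra with $s$ peaks may have $sM$ peaks. For such classes we show that neither order is optimal in general. If the peaks move freely and $n\ge sM$, every estimator of either type has worst-case risk at least of order $s\sigma^2$. The minimax risk is $s\sigma^2/\sqrt M$ up to logarithmic factors, which we determine. This gain is an instance of an inequality that holds for every class of signals.

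Section 2 presents that inequality. Section 3 treats misaligned peaks and Section 4 treats Besov bodies. Earlier work is discussed where it is relevant, and the Appendix contains the background results and the proofs.

## 2 Averaging spectra from an arbitrary class

### 2.1 Mathematical presentation

For a set $\mathcal A$ of arrays $(\theta^1,\dots,\theta^M)$, let

$$R(\mathcal A)=\inf_{\hat m}\sup_{\mathcal A}\mathbb E\|\hat m-\bar\theta\|^2,$$

where the norm is Euclidean. We write $R^{DA}$ (denoise, then average) and $R^{AD}$ (average, then denoise) when the infimum is restricted to estimators of the respective forms

$$\hat m=\frac1M\sum_{k=1}^MT_k(Y^k),\qquad\hat m=T(\bar Y).$$

The maps $T_k$ and $T$ are arbitrary measurable maps and may depend on $M$, $\sigma$ and $\mathcal A$. For $\Theta\subset\mathbb R^n$, let $R_1(\Theta,\tau)$ be the minimax risk for estimating $\theta\in\Theta$ from one observation $\theta+\tau z$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. They are numerical unless stated otherwise.

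An exponent $1/2$ appears in convex aggregation [21] and, in a related form, in the entropy of convex hulls [6]. Those results depend on the global size of the class. They give nothing for sparse vectors, whose convex hull is the whole space. We therefore use each spectrum to localize its own signal before fitting the average.

### 2.2 Adjusting the denoised spectra to the raw average

Put $i_*=\lceil\log_4M\rceil$. Let $\mathcal N$ be a maximal subset of $\Theta$ whose points are at distance at least $6\sqrt{R_1(\Theta,2^{-i_*}\sigma)}$ from each other. Denoise each $Y^k$ by a rule whose risk over $\Theta$ is at most $2R_1(\Theta,\sigma)$, and call the result $\hat\theta^k$. Then minimize

$$\Big\|\bar Y-\frac1M\sum_k\vartheta^k\Big\|^2+\frac{\lambda}{M^{3/2}}\sum_k\|\vartheta^k-\hat\theta^k\|^2\tag{2}$$

over $\vartheta^1,\dots,\vartheta^M\in\mathcal N$, where $\lambda$ is a numerical constant fixed in the proof. The estimator is the average of the minimizing $\vartheta^k$.

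**Theorem 2.1** *For every nonempty $\Theta\subset\mathbb R^n$, every $M\ge1$ and every $\sigma>0$,*

$$R_1\Big(\Theta,\frac{\sigma}{\sqrt M}\Big)\le R(\Theta^M)\le\frac{C}{\sqrt M}\sum_{i=0}^{i_*}2^iR_1(\Theta,2^{-i}\sigma).$$

*The estimator defined by (2) satisfies the upper bound.*

No boundedness, convexity or symmetry is assumed, and $C$ does not depend on $n$. Any denoising theorem for one signal thus yields a theorem for the mean of different signals.

**Corollary 2.1** *Let $0<\gamma\le1$ and suppose that $R_1(\Theta,\tau)\le H\tau^{2\gamma}$ for all $\tau\le\sigma$. Then*

$$R(\Theta^M)\le C_\gamma H\sigma^{2\gamma}\times\begin{cases}M^{-\gamma},&\gamma<1/2,\\ M^{-1/2}\log(2M),&\gamma=1/2,\\ M^{-1/2},&\gamma>1/2.\end{cases}$$

*For each $\gamma$, no better exponent of $M$ is valid for all classes.*

When $R_1(\Theta,\tau)\asymp H\tau^{2\gamma}$ for $\tau\le\sigma$ with $\gamma<1/2$, the two sides of Theorem 2.1 match, and differences between the spectra cost only a constant factor.

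The proof uses the classical link between minimax risk and local entropy [2, 23], Dudley's chaining, and an offset process as in [17]. To our knowledge the inequality is new. Problem (2) is not claimed to be computationally tractable, whereas the rules of the next two sections are explicit.

**Remark 2.1** *The upper bound also covers the contrasts $\sum_kc_k\theta^k$ of a functional analysis of variance. If $\sum_k|c_k|=1$, it holds with $M$ replaced by $1/\sum_kc_k^2$. The proof is unchanged, with weights $c_k$ in the fitted average and $|c_k|$ in the penalty.*

## 3 Thresholding misaligned peaks

For sparse spectra, each coordinate of $\bar\theta$ is a linear functional of a column of the array. Estimation of one such functional under sparsity is treated in [5, 7], and adaptively in [8]. Here there are $n$ of them, and it is not known how the peaks are shared among the columns. Collier and Dalalyan [9] estimate a sum of vectors of which most are zero, whereas all our spectra may be nonzero. Local estimation followed by averaging is also used in distributed inference [20], sometimes with a final thresholding [16], but there the samples share one parameter.

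### 3.1 Thresholding before and after averaging

Take $\sigma=1$. In this subsection $x=\theta+z\in\mathbb R^M$ is one column of the data. Fix $\ell\ge1$ and put $r=\ell/M$. For integers $t\ge1$ let

$$b_t=\mathbb E(z_1-t)_+,\qquad d_t=e^{-t^2/4}\sqrt{\frac{\ell+t}M}+\frac{\ell+t}{Mt},$$

and define

$$A(x)=\max_{t\ge1}\Big(\frac1M\sum_k(x_k-t)_+-b_t-d_t\Big)_+ .$$

Each spectrum is thresholded at $t$, and the average is thresholded again. Maximizing over $t$ follows the idea of higher criticism [11]. Let $\hat m_\ell(x)$ be the point of $[\bar x-\sqrt{2r},\bar x+\sqrt{2r}]$ nearest to $A(x)-A(-x)$. Soft thresholding of $\bar x$ would take the point nearest to zero.

**Proposition 3.1** *Let $\varepsilon=M^{-1}\sum_k\min(|\theta_k|,1)$. Then*

$$\mathbb E(\hat m_\ell-\bar\theta)^2\le C\min\{\varepsilon(\sqrt r+r),\,r\}+Ce^{-\ell}/M.\tag{3}$$

*If $\theta=0$, then for all $y\ge0$,*

$$\mathbb P(M\hat m_\ell^2>y)\le3e^{-\ell-y/8}.\tag{4}$$

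### 3.2 Comparison of the procedures

Let $\Theta_s$ be the set of vectors with at most $s$ nonzero coordinates. Let $\mathcal A(s,w)$ consist of the arrays in $\Theta_s^M$ whose supports are all covered by the same $s$ unknown intervals of $w$ consecutive indices. The width $w$ measures misalignment. It equals $1$ for aligned peaks, and $w=\lceil n/s\rceil$ imposes no restriction.

**Theorem 3.1** *For all integers $M\ge1$, $1\le s\le n$ and $1\le w\le\lceil n/s\rceil$, the risks over $\mathcal A(s,w)$ satisfy*

$$R\asymp s\sigma^2\bigg\{\frac{\log(en/s)}M+\sqrt{\frac{\log(1+w^2/M)}M}\bigg\},$$

$$R^{AD}\asymp s\sigma^2\Big\{\frac{\log(en/s)}M+\log\Big(1+\frac wM\Big)\Big\},\qquad R^{DA}\asymp s\sigma^2\log\Big(1+\frac n{sM}\Big).$$

To attain the first rate, apply $\hat m_\ell$ to each column with $\ell=\log(e+w^2/M)$. Then cut the axis into blocks of length $w$ and keep the $2s$ blocks of largest norm. If $s$ and $w$ are unknown, (3) shows that $\ell=\log(en)$, without block selection, gives risk at most $Cs\sigma^2(\sqrt r+r)$.

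Averaging first is therefore rate optimal when $w\le\sqrt M$. For $\sqrt M\le w\le M$ it loses a factor $w/\sqrt M$, up to logarithms, because of tall peaks that occur at a given position in few spectra. Denoising first has the same rate for every $w$. When $w=M=n/s$, both orders lose a factor of order $\sqrt{M/\log(2M)}$.

The square root has a simple origin. Suppose that a peak of height $\sigma$ falls on each of $\sqrt M$ positions in $\sqrt M$ spectra. It is at the noise level in each spectrum and also in the average, and its contribution to $\|\bar\theta\|^2$ is $\sigma^2/\sqrt M$.

**Remark 3.1** *The lower bound for $R^{DA}$ uses identical signals. The theorem thus gives the bias-variance trade-off for one sparse vector, for all $s\le n$ and all integers $M\ge1$:*

$$\inf_T\sup_{\theta\in\Theta_s}\Big\{\|\mathbb ET-\theta\|^2+\frac1M\mathbb E\|T-\mathbb ET\|^2\Big\}\asymp s\sigma^2\log\Big(1+\frac n{sM}\Big).$$

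*Derumigny and Schmidt-Hieber [10] obtained lower bounds on this trade-off for $s\ll\sqrt n$. The bias term also explains why the division of the risk by $M$ in the last display of the proof of [1, Theorem 3.1] is not valid. That factor is not claimed in the statement of their theorem.*

### 3.3 Exact asymptotic risks

Let $K(\varepsilon,\mu)$ be the Kullback divergence $\mathrm{KL}(P\,\|\,N(0,1))$ for $P=(1-\varepsilon)N(0,1)+\varepsilon N(\mu,1)$, and put

$$\Psi(r)=\sup\{\varepsilon\mu^2:\ 0<\varepsilon\le1,\ \mu>0,\ K(\varepsilon,\mu)\le r\}.$$

**Theorem 3.2** *Let $L=\log(n/s)$. Suppose that $L/\log(2M)\to\infty$ and $s/\log(2M)\to\infty$. Then, over $\Theta_s^M$,*

$$R\sim s\sigma^2\,\Psi(L/M),\qquad R^{AD}\sim R^{DA}\sim2s\sigma^2L.$$

*Moreover $2r\le\Psi(r)\le2r+2\log2$, and as $r\to0$,*

$$\Psi(r)\sim c_*\sqrt r,\qquad c_*=\max_{x>0}\frac{\sqrt2\,x}{\sqrt{e^x-1}}\approx1.138.$$

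For $M=1$ this is the theorem of Donoho, Johnstone, Hoch and Stern [14]. Under the stated conditions, both usual procedures keep the first-order risk of a single spectrum. The optimal procedure does as well as with identical signals when $M\ll L$, and has risk $(c_*+o(1))s\sigma^2\sqrt{L/M}$ when $M\gg L$.

## 4 Wavelet denoising over Besov bodies

We now take (1) in sequence space, with $2^j$ wavelet coefficients at each level $j\ge0$, and with $\sigma^2=1/n$, $n\ge1$. For $a=\alpha+1/2-1/p>0$ let

$$\Theta_{\alpha,p}=\{\theta:\ \|\theta_{j\cdot}\|_p\le2^{-ja}\text{ for all }j\ge0\}.$$

Small values of $p$ describe curves that are smooth apart from a few sharp features. For identical signals the minimax rate is $(nM)^{-2\alpha/(2\alpha+1)}$ [13]. By convexity this is also the order of $R$ and $R^{AD}$ when $p\ge1$. Put

$$D(\beta,\kappa)=\min\big\{(nM^\beta)^{1/(2\alpha+1)},\ (nM)^{1/(2a+\kappa)}\big\}.$$

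**Theorem 4.1** *Let $0<p\le1$ and $a>0$. Over $\Theta_{\alpha,p}^M$, with constants depending only on $\alpha$ and $p$,*

$$R\asymp\frac{D(1/p,2)}{nM},\qquad R^{AD}\asymp\frac{D(2/p-1,2)}{nM},\qquad R^{DA}\asymp\frac{D(2/p,1)}{nM}.$$

*The formula for $R^{DA}$ holds for all $0<p\le2$ with $a>0$, and also when the signals are required to be identical.*

### An illustrative example

Take $\alpha=2$, $p=1/2$ and $M\le\sqrt n$. The four rates are distinct.

| Setting | Order of the best risk |
|---|---|
| Denoise, then average | $n^{-4/5}M^{-1/5}$ |
| Average, then denoise | $n^{-4/5}M^{-2/5}$ |
| Any estimator | $n^{-4/5}M^{-3/5}$ |
| Any estimator, identical signals | $n^{-4/5}M^{-4/5}$ |

## Mathematical appendix

### A.1 Background results

Here $z$ is standard Gaussian, $h$ is the binary entropy and $\mathcal I$ is mutual information.

**(F1)** [4] If $F$ is $b$-Lipschitz, then $\mathbb P(F(z)-\mathbb EF(z)>u)\le e^{-u^2/(2b^2)}$ and $\operatorname{var}F(z)\le\mathbb E\|\nabla F(z)\|^2$. If also $F\ge0$ and $\mathbb P(F(z)>0)\le\omega\le1/2$, Gaussian isoperimetry gives $\mathbb P(F(z)>bu)\le\omega e^{-u^2/2}$. The maximum of $N$ variables $\langle z,v\rangle$ with $\|v\|\le b$ has mean at most $b\sqrt{2\log N}$.

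**(F2)** If $J$ is uniform on $N\ge2$ points and can be guessed from $Y$ with error probability at most $1/8$, then $\mathcal I(J;Y)>\frac14\log N$. This follows from Fano's inequality [22] and $h(1/8)<0.55\log2$.

**(F3)** [22, Theorem 2.2] If $\Theta$ contains two points at distance $d$, then $R_1(\Theta,1)\ge d^2e^{-d^2/2}/16$.

**(F4)** [12, 15] Soft thresholding of $\theta+z\in\mathbb R$ at $t\ge0$ has absolute bias at most $\min(|\theta|,t)$ and risk at most $e^{-t^2/2}+\min(\theta^2,1+t^2)$.

**(F5)** [3, 14, 15] We have $R_1(\Theta_s,\tau)\asymp s\tau^2\log(en/s)$. If $s\to\infty$ and $n/s\to\infty$, this risk is equivalent to $2s\tau^2\log(n/s)$. Also $R_1([0,\tau/2]^d,\tau)\ge cd\tau^2$.

**(F6)** [19] If $B$ is convex, then $\theta\mapsto\mathbb P(\theta+z\in B)$ is log-concave.

### A.2 Proofs and notes

We rescale so that $\sigma=1$.

#### Proof of Theorem 2.1

For identical signals $\bar Y$ is sufficient, which gives the lower bound. For the upper bound we may assume that $\Theta$ has at least two points. Put

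$$\delta_i=6\sqrt{R_1(\Theta,2^{-i})},\qquad W=\sum_{i=0}^{i_*}2^i\delta_i^2.$$

The $\delta_i$ are positive and finite. They are nonincreasing, since noise can always be added to an observation. We must bound the risk by $CW/\sqrt M$.

*Local entropy.* Let $\mathcal N_i$ be a maximal $\delta_i$-separated subset of $\Theta$, with $\mathcal N_{i_*}=\mathcal N$. These sets are locally finite, so (2) has a minimizer. Suppose that a ball of radius $\rho$ contains $N\ge2$ points of $\mathcal N_i$. Draw one uniformly and observe it at noise level $2^{-i}$. Apply an estimator of risk at most $\frac98R_1(\Theta,2^{-i})$ and select the nearest of the $N$ points. By Markov's inequality the error probability is at most $1/8$. Comparison with the law at the centre of the ball bounds the information by $4^i\rho^2/2$. Hence (F2) gives

$$\log N\le2\cdot4^i\rho^2.\tag{5}$$

*Chaining.* Fix $\vartheta_0\in\mathcal N$. Let $S(\rho)$ be the maximum of $\langle z,\vartheta-\vartheta_0\rangle$ over $\vartheta\in\mathcal N$ with $\|\vartheta-\vartheta_0\|\le\rho$. Let $\Pi_i\vartheta$ be a nearest point of $\mathcal N_i$, so that

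$$\vartheta-\vartheta_0=(\Pi_0\vartheta-\vartheta_0)+\sum_{i<i_*}(\Pi_{i+1}\vartheta-\Pi_i\vartheta).$$

The first term has norm at most $\rho+\delta_0$, and the term of index $i$ has norm at most $2\delta_i$. By (5), the logarithm of the number of sequences $(\Pi_0\vartheta,\dots,\Pi_{i+1}\vartheta)$ is at most $2(\rho+\delta_0)^2+32\sum_{j\le i}4^j\delta_j^2$. So (F1) gives

$$\mathbb ES(\rho)\le2(\rho+\delta_0)^2+\sum_{i<i_*}2\delta_i\Big\{2(\rho+\delta_0)+8\sum_{j\le i}2^j\delta_j\Big\}.$$

With $u_i=2^{i/2}\delta_i$, we have $\sum_i\delta_i\le\sqrt{2W}$ and

$$\sum_i\sum_{j\le i}2^j\delta_i\delta_j=\sum_i\sum_{j\le i}2^{-(i-j)/2}u_iu_j\le4W.$$

Thus $\mathbb ES(\rho)\le C_0\rho^2$ for $\rho\ge\sqrt W$, with $C_0$ numerical.

*The offset process.* Let $C_1=4(C_0+2)$. We claim that

$$\mathbb E\sup_{\vartheta\in\mathcal N}\big\{\langle z,\vartheta-\vartheta_0\rangle-C_1\|\vartheta-\vartheta_0\|^2\big\}\le CW.\tag{6}$$

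Put $\rho_m=2^m\sqrt W$. The ball of radius $\rho_0$ contributes at most $S(\rho_0)$, which is nonnegative and has mean at most $C_0W$. On the shell $\rho_m/2<\|\vartheta-\vartheta_0\|\le\rho_m$, $m\ge1$, the process is at most

$$\big(S(\rho_m)-\mathbb ES(\rho_m)-2\rho_m^2\big)_+,$$

whose mean is at most $e^{-2\rho_m^2}/2$ by (F1). If the shell meets $\mathcal N$, then (F3) gives

$$e^{-\rho_m^2/2}\le64R_1(\Theta,1)/\rho_m^2\le4/9,$$

because $\rho_m^2\ge4\delta_0^2=144R_1(\Theta,1)$. In particular $\rho_m\ge1$. The nonempty shells therefore contribute at most $32R_1(\Theta,1)\sum_{\rho_m\ge1}\rho_m^{-2}\le CW$. This proves (6).

*Conclusion.* Take $\lambda=4C_1$ and write $\bar Y=\bar\theta+z/\sqrt M$. Choose $\vartheta_0^k\in\mathcal N$ within $\delta_{i_*}$ of $\theta^k$, and write the minimizer of (2) as $\vartheta_0^k+v^k$. Compare (2) at the minimizer and at $(\vartheta^k_0)$, and use

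$$\|\vartheta_0^k+v^k-\hat\theta^k\|^2\ge\tfrac12\|v^k\|^2-\|\vartheta_0^k-\hat\theta^k\|^2.$$

This gives

$$\|\hat m-\bar\theta\|^2\le\delta_{i_*}^2+\frac{2\lambda}{M^{3/2}}\sum_k\|\vartheta_0^k-\hat\theta^k\|^2+\frac2{M^{3/2}}\sum_k\big\{\langle z,v^k\rangle-C_1\|v^k\|^2\big\}.$$

Now $\delta_{i_*}^2\le W/\sqrt M$ and $\mathbb E\|\vartheta_0^k-\hat\theta^k\|^2\le CW$. Each term of the last sum is bounded by the supremum in (6), with a nonrandom centre. No independence between $z$ and $\hat\theta^k$ is needed, and the theorem follows. ∎

#### Proof of Proposition 3.1

Let $\xi=(z_1-t)_+$ and $v=e^{-t^2/2}$. The Gaussian density satisfies $\phi(t+u)=v\phi(u)e^{-tu}$. Hence $\mathbb E\xi^2e^{\lambda\xi}\le v/2$ for $0\le\lambda\le t$, and

$$\log\mathbb Ee^{\lambda(\xi-b_t)}\le\mathbb E(e^{\lambda\xi}-1-\lambda\xi)\le\lambda^2v/4.$$

Write $\bar\xi_t=M^{-1}\sum_k(z_k-t)_+$. Chernoff's bound with $\lambda=\min\{t,2\sqrt{(\ell+t)/(Mv)}\}$ gives $\mathbb P(\bar\xi_t>b_t+d_t)\le e^{-\ell-t}$. Thus $\mathbb P(A(z)>0)\le e^{-\ell}$. Since $A$ is $M^{-1/2}$-Lipschitz, (F1) yields

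$$\mathbb P(\sqrt MA(z)>u)\le e^{-\ell-u^2/2}.$$

The same bound holds for $A(-z)$ and for $\zeta=(|\bar z|-\sqrt{2r})_+$. Each of these three variables has second moment at most $2e^{-\ell}/M$. Projection onto an interval is a contraction, so

$$|\hat m_\ell-\bar\theta|\le\min\big\{|A(x)-A(-x)-\bar\theta|,\,2\sqrt{2r}\big\}+\zeta.\tag{7}$$

This proves (4), and bounds the risk by $Cr+Ce^{-\ell}/M$. That is enough for (3) when $\varepsilon\ge\sqrt r$. Assume from now on that $\varepsilon<\sqrt r$, and put $\psi=\sqrt r+r$.

Let $m_+=M^{-1}\sum_k(\theta_k)_+$. Then $0\le A(x)\le m_++A(z)$. Checking the two signs of $\theta_k$ separately shows that

$$(x_k-t)_+\ge(\theta_k)_++(z_k-t)_+-\min(|\theta_k|,t+|z_k|).$$

The minimum is at most $\min(|\theta_k|,1)(t+|z_k|)$, and $\bar\xi_t$ has standard deviation at most $d_t$. Therefore, for every $t$,

$$\|(m_+-A(x))_+\|_{L^2}\le\min\{m_+,\ (t+1)\varepsilon+2d_t\}.$$

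If $\varepsilon<1/M$, all $|\theta_k|$ are less than $1$, and $m_+\le\varepsilon\le\sqrt{\varepsilon\psi}$. Otherwise take $t=\lceil\sqrt{\psi/\varepsilon}\rceil$. Since $d_t\le2\psi/t+1/M$, the right side is at most $9\sqrt{\varepsilon\psi}$. In both cases

$$\|A(x)-m_+\|_{L^2}\le9\sqrt{\varepsilon\psi}+\sqrt{2e^{-\ell}/M}.$$

Applying this also to $-x$ and using (7) gives (3). ∎

#### Two lower bounds

Fix $s$ disjoint intervals of length $w$. Let $\mathcal P$ be the set of vectors that have exactly one nonzero coordinate, equal to $\pm\mu$, in each interval, and vanish elsewhere.

**Lemma A.1** *Let $0<\mu\le1$. Let $u\ge2$ and $v\ge1$ be integers with $uv\le w$, $64v\le M$ and $16M\mu^2\le v^2\log u$. Then $R(\mathcal P^M)\ge s\mu^2/(64v)$.*

*Proof.* Bayes risks add over independent intervals, so take $s=1$. Form $v$ disjoint groups of $u$ positions, and draw $J_i$ uniformly in group $i$, independently. Given $J=(J_i)$, each spectrum independently places a peak $\mu$ at one of $J_1,\dots,J_v$, chosen uniformly. Given $J$, the $\chi^2$ divergence of one spectrum from pure noise is $(e^{\mu^2}-1)/v\le2\mu^2/v$. Hence

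$$\sum_i\mathcal I(J_i;Y)\le\mathcal I(J;Y)\le2M\mu^2/v\le\tfrac v8\log u.$$

By (F2), at least $v/2$ of the $J_i$ cannot be guessed with error probability at most $1/8$. For such an $i$, let $\pi_j$ be the posterior probabilities of $J_i$. The Bayes risk for the basis vector $e_{J_i}$ is

$$\mathbb E\Big(1-\sum_j\pi_j^2\Big)\ge\mathbb E\big(1-\max_j\pi_j\big)\ge1/8.$$

The Bayes risk for $m=(\mu/v)\sum_ie_{J_i}$ is thus at least $\mu^2/(16v)$. Finally $\mathbb E\|\bar\theta-m\|^2\le\mu^2/M\le\mu^2/(64v)$, and the triangle inequality in $L^2$ concludes. ∎

Put $M_0=640^2$. The choice $u=2$, $v=\lfloor w/2\rfloor$, $\mu=v/(10\sqrt M)$ gives

$$R(\mathcal P^M)\ge csw/M\qquad\text{if }M\ge M_0\text{ and }2\le w\le20\sqrt M.\tag{8}$$

**Lemma A.2** *Let $\theta$ be uniform on $\mathcal P$, let $X=\theta+z$, and put $q=\mathbb E\|\mathbb E(\theta\mid X)\|^2/(s\mu^2)$. Over arrays of identical signals from $\mathcal P$,*

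$$R^{DA}\ge s\mu^2\big(1-\sqrt{q(M+4)}\big)_+^2.$$

*In particular $R^{DA}\ge s\mu^2/4$ if $e^{4\mu^2}-1\le w/(10M)$.*

*Proof.* Put $T=M^{-1}\sum_kT_k$. The estimator $M^{-1}\sum_kT_k(Y^k)$ has the bias of $T(X)$. By convexity it has at least $1/M$ times the total variance of $T(X)$. Suppose that its maximal risk is $ys\mu^2$ with $y\le1$. Since $\|\theta\|^2=s\mu^2$,

$$\mathbb E\langle T(X),\theta\rangle\ge(1-\sqrt y)s\mu^2,\qquad\mathbb E\|T(X)\|^2\le(4+M)s\mu^2.$$

Conditioning on $X$ and applying the Cauchy-Schwarz inequality gives $1-\sqrt y\le\sqrt{q(M+4)}$.

Within an interval, $\mathbb E(\theta_j\mid X)=\mu\sinh(\mu X_j)/\sum_i\cosh(\mu X_i)$. The denominator is at least $w$, and $\mathbb E\sinh^2(\mu X_j)\le(e^{4\mu^2}-1)/2$. Under the last assumption, $q\le1/(20M)$, and so $q(M+4)\le1/4$. ∎

#### Proof of Theorem 3.1

*Block selection.* Cut the axis into $B=\lceil n/w\rceil$ consecutive blocks of length $w$, the last possibly shorter. Let $b=\min(2s,B)$. The signals are supported in a set $S$ of $b$ blocks. Let $\hat m$ be a columnwise estimator satisfying (4), and let $\hat S$ consist of its $b$ blocks of largest norm. Since $\|\hat m_{S\setminus\hat S}\|\le\|\hat m_{\hat S\setminus S}\|$,

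$$\|\hat m_{\hat S}-\bar\theta\|\le\|(\hat m-\bar\theta)_S\|+2\|\hat m_{\hat S\setminus S}\|.$$

Outside $S$ the coordinates are independent, and (4) gives $\mathbb Ee^{M\hat m_j^2/16}\le1+3e^{-\ell}$. There are at most $(eB/b)^b\le(en/s)^{2s}$ choices for $\hat S\setminus S$. Bounding the maximum of the exponentials by their sum and using Jensen's inequality, we get

$$\mathbb E\|\hat m_{\hat S\setminus S}\|^2\le Cs\{\log(en/s)+we^{-\ell}\}/M.\tag{9}$$

*Upper bounds.* For $R$, use $\hat m_\ell$ with $\ell=\log(e+w^2/M)$, and put $\Lambda=\log(1+w^2/M)$. The set $S$ has at most $2sw$ columns, whose values of $\varepsilon$ sum to at most $s$. If $w\le\sqrt M$, (3) bounds the risk on $S$ by $Csw/M$, and $w/M\le C\sqrt{\Lambda/M}$. If $w>\sqrt M$, it gives $Cs(\sqrt r+r+we^{-\ell}/M)$. In that case $\ell\le C\min\{\Lambda,\log(en/s)\}$ and $we^{-\ell}/M\le M^{-1/2}$. Adding (9) gives the bound.

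For $R^{AD}$, soft threshold $\bar Y$ at $\sqrt{2\ell/M}$ with $\ell=\log(e+w/M)$, and select blocks. Inequality (4) holds for this rule too. The vector $\bar\theta$ has at most $s\min(M,w)$ nonzero coordinates. By (F4), the risk on $S$ is at most

$$Cs\{we^{-\ell}+\ell\min(M,w)\}/M\le Cs\log(1+w/M),$$

and (9) again completes the bound.

For $R^{DA}$, soft threshold each spectrum at $t$, where $t^2=2\log(1+n/(sM))$. By (F4), the squared bias of the average is at most $st^2$. Its variance is at most $\{ne^{-t^2/2}+s(1+t^2)\}/M\le Cst^2$.

*Lower bounds.* Identical signals and (F5) give $R^{AD}\ge R\ge cs\log(en/s)/M$. Reducing $w$ by at most a factor two, we may assume $sw\le n$.

If $M<M_0$, or $w=1$, or $\Lambda>M$, then $\sqrt{\Lambda/M}\le C\log(ew)/M$, and the bound for $R$ is proved. In the other cases, (8) suffices when $w\le20\sqrt M$. When $w>20\sqrt M$, apply Lemma A.1 with

$$\mu=1,\qquad u=\lfloor w/(10\sqrt M)\rfloor,\qquad v=\lceil4\sqrt{M/\log u}\rceil\le10\sqrt M.$$

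Here $\log u\asymp\Lambda$ and $v\le C\sqrt{M/\Lambda}$, so $R\ge cs\sqrt{\Lambda/M}$.

Next fix $s$ disjoint intervals of length $w$. Any vector supported there with at most $s\min(M,w)$ nonzero coordinates is the mean of an array in $\mathcal A(s,w)$: share its coordinates among the spectra and multiply them by $M$. The law of $\bar Y$ depends only on $\bar\theta$, so (F5) gives $R^{AD}\ge cs\log(1+w/M)$.

For $R^{DA}$, apply Lemma A.2 with intervals of length $w'=\lfloor n/s\rfloor$ and $4\mu^2=\log(1+w'/(10M))$. The signals are identical, so these arrays lie in $\mathcal A(s,1)\subset\mathcal A(s,w)$. ∎

#### Proof of Corollary 2.1

The upper bounds follow by summing a geometric series. For $\gamma\le1/2$, take $\Theta=[0,M^{-1/2}]$. Then $H=M^{\gamma-1}$ is admissible, and (F5) gives $R\ge c/M=cHM^{-\gamma}$. For $\gamma>1/2$, take $\Theta_1$ in dimension $\lceil\sqrt M\rceil$. Then $H=C\log(2M)$ is admissible by (F5), and Theorem 3.1 gives $R\ge c/\sqrt M$. ∎

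#### Proof of Theorem 3.2

*The function $\Psi$.* Let $g_{\varepsilon,\mu}(x)=\log(1-\varepsilon+\varepsilon e^{\mu x-\mu^2/2})$ be the log-likelihood ratio of $P$ to $N(0,1)$. It is convex in $x$. We have

$$K\ge\varepsilon^2\mu^2/2,\qquad0\le\varepsilon\mu^2/2-K\le h(\varepsilon).\tag{10}$$

The first inequality holds for any law with mean $\varepsilon\mu$. The difference in the second is the information between the observation and its mixture label. This gives $\Psi(r)\le2r+2\log2$, and $\varepsilon=1$ gives $\Psi(r)\ge2r$.

The formula $K(\varepsilon,\mu)=\max_{\mu'}\mathbb E_Pg_{\varepsilon,\mu'}$ shows that $K$ is convex in $\mu$. As $K(\varepsilon,0)=0$, we get $\Psi(yr)\le y^2\Psi(r)$ for $y\ge1$. Being nondecreasing, $\Psi$ is therefore continuous. As $\varepsilon\to0$, Taylor expansion gives, uniformly for $\mu$ in compact subsets of $(0,\infty)$,

$$K\sim\varepsilon^2(e^{\mu^2}-1)/2,\qquad\mathbb E_Pg^2=O(\varepsilon^2).\tag{11}$$

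Hence $\liminf_{r\to0}\Psi(r)/\sqrt r\ge c_*$.

For the converse, take pairs with $K\le r\to0$ along which $\mu$ has a limit in $[0,\infty]$. If the limit is zero, (10) gives $\varepsilon\mu^2\le\mu\sqrt{2r}=o(\sqrt r)$. If it is finite and positive, then $\varepsilon\to0$ and (11) gives $\varepsilon\mu^2\le(c_*+o(1))\sqrt r$. If it is infinite, let $U(x)=(x^2-B)_+-\mathbb E(z_1^2-B)_+$. For $0\le\lambda\le1/4$,

$$\log\mathbb Ee^{\lambda U(z_1)}\le\lambda^2V_B,\qquad V_B=\tfrac12\mathbb E\big[U(z_1)^2e^{|U(z_1)|/4}\big],$$

and $V_B\to0$ as $B\to\infty$. For fixed $B$ and large $\mu$, $\mathbb E_PU\ge\varepsilon\mu^2/2$. The variational formula for $K$ gives $\lambda\varepsilon\mu^2/2\le r+\lambda^2V_B$. Taking $\lambda=\sqrt{r/V_B}$ yields $\varepsilon\mu^2\le4\sqrt{rV_B}$ eventually, so $\varepsilon\mu^2=o(\sqrt r)$.

Thus $\Psi(r)\sim c_*\sqrt r$, and $\Psi(r)\ge c(\sqrt r+r)$ for all $r$. From now on $r=L/M$, and $\delta\in(0,1/3)$ is fixed and tends to zero at the end.

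*Upper bound for $R$.* For $1\le\nu\le M$ let $\varepsilon_\nu=\nu/M$, and choose $\mu_\nu$ with $K(\varepsilon_\nu,\mu_\nu)=(1+2\delta)r$. Then $\varepsilon_\nu\mu_\nu^2\le(1+2\delta)^2\Psi(r)$. For a column $x$ put

$$F_\nu(x)=\sum_kg_{\varepsilon_\nu,\mu_\nu}(x_k),\qquad\Omega=\Big\{\max_{\nu,\pm}F_\nu(\pm x)>(1+\delta)L\Big\}.$$

We estimate its mean by $\hat m_{\ell_0}\mathbf 1_\Omega$, where $\ell_0=\log(eM)=o(L)$.

For a zero column, $\mathbb P(\Omega)\le2Me^{-(1+\delta)L}$ by Markov's inequality. By (4),

$$\mathbb E(M\hat m_{\ell_0}^2\mathbf 1_\Omega)\le16L\,\mathbb P(\Omega)+24e^{-2L}=o(e^{-L}).$$

The zero columns together contribute $o(s/M)=o(s\Psi(r))$.

Let $\theta^\circ$ have $\nu$ coordinates equal to $\mu_\nu$ and the others zero. Under $\theta^\circ$, $\mathbb EF_\nu=(1+2\delta)L$. We bound the variance, dropping the index $\nu$ from $\varepsilon$ and $\mu$. We have $g'=\mu\pi$, where $\pi$ is the posterior probability of the nonzero label. So (F1) gives $\operatorname{var}F_\nu\le M\mu^2\mathbb E_P\pi^2$. Clearly $\mathbb E_P\pi^2\le\varepsilon$. With $y=e^g-1$, we also have $(\pi-\varepsilon)_+\le y_+/(1+y)$. Writing $\mathbb E_0$ for expectation under $N(0,1)$,

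$$\mathbb E_P(\pi-\varepsilon)_+^2\le\mathbb E_0\frac{y_+^2}{1+y}\le2\,\mathbb E_0\{(1+y)\log(1+y)-y\}=2K.$$

Together with (10), this gives

$$\operatorname{var}F_\nu\le\min\{\nu\mu^2,\ 4MK(1+\mu^2)\},\qquad\nu\mu^2\le4L+2\nu\ell_0.$$

Use the first term of the minimum for $\nu\le L$ and the second for $\nu>L$. The variance is $o(L^2)$, uniformly in $\nu$.

Let $\varphi(\theta)=\mathbb P_\theta(F_\nu\le(1+\delta)L)$. Uniformly in $\nu$, $\varphi(0)\to1$, and $\varphi(\theta^\circ)\to0$ by Chebyshev's inequality. The function $\varphi$ is permutation invariant, and it is log-concave by (F6). Suppose that $\theta$ has $\nu$ nonzero coordinates and $\bar\theta=u\varepsilon_\nu\mu_\nu$ with $u\ge1$. Averaging over permutations of its support, and then using log-concavity along a ray, gives eventually

$$\varphi(\theta)\le\varphi(u\theta^\circ)\le\{\varphi(\theta^\circ)/\varphi(0)\}^u\le e^{-2u}\le u^{-2}.$$

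By symmetry, every column with $\nu$ nonzero coordinates therefore satisfies $\bar\theta^2\,\mathbb P(\Omega^c)\le\varepsilon_\nu^2\mu_\nu^2$. By (3), its risk is at most

$$C\varepsilon_\nu\big(\sqrt{\ell_0/M}+\ell_0/M\big)+\varepsilon_\nu^2\mu_\nu^2\le\{(1+2\delta)^2+o(1)\}\,\varepsilon_\nu\Psi(r).$$

The values $\varepsilon_\nu$ sum to at most $s$ over the columns, which proves the upper bound.

*Lower bound for $R$.* Passing to subsequences, assume that $r$ has a limit in $[0,\infty]$. If it is infinite, identical signals and (F5) suffice. Otherwise we can choose a fixed $\mu$ and a sequence $\varepsilon$ with

$$\limsup MK/L<1,\qquad\varepsilon\mu^2\ge(1-\delta)\Psi(r)\text{ eventually},\qquad M\varepsilon\to\infty,\qquad M\varepsilon^2=O(L).$$

For a positive limit, a fixed pair will do by continuity of $\Psi$. For a zero limit, let $\mu^2$ attain $c_*$ and take $\varepsilon=(1-\delta/2)\sqrt{2r/(e^{\mu^2}-1)}$.

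Declare each column active independently with probability $\omega=(1-\delta)s/(n\varepsilon)$. Then $\log(1/\omega)\sim L$. In an active column the entries are independently $\mu$ with probability $\varepsilon$ and zero otherwise. Inactive columns vanish.

For an active column, the log-likelihood ratio $F=\sum_kg(x_k)$ has mean $MK$ and variance $O(L)$. The posterior probability of activity $\pi$ is at most $\omega e^F/(1-\omega)$, so it tends to zero in probability. Also $\bar\theta/(\varepsilon\mu)\to1$ in probability. By the Cauchy-Schwarz inequality, $\mathbb E(\bar\theta\mid x)^2\le\pi\,\mathbb E(\bar\theta^2\mid x)$. The Bayes risk of one column is therefore at least

$$\omega\,\mathbb E\{(1-\pi)\bar\theta^2\mid\text{active}\}\ge(1-o(1))\,\omega\varepsilon^2\mu^2.$$

The total is at least $\{(1-\delta)^2-o(1)\}s\Psi(r)$.

It remains to restrict the prior to $\Theta_s^M$. The number $N_k$ of peaks in spectrum $k$ is binomial with mean $(1-\delta)s$. The event $E=\{\max_kN_k>s\}$ thus has probability at most $Me^{-c_\delta s}=o(M^{-2})$. Off $E$ we have $\|\bar\theta\|\le\mu\sqrt s$, so estimators may be projected onto this ball. Since $\|\bar\theta\|^2\le\mu^2M^{-1}\sum_kN_k$, their expected loss on $E$ is then at most $C\mu^2s\sqrt{\mathbb P(E)}=o(s/M)$. This is negligible, and the lower bound follows.

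*The other two risks.* The set of possible means is exactly $\Theta_{sM}$. So (F5) gives $R^{AD}\sim2s\log(n/(sM))\sim2sL$. Convexity of the loss gives $R^{DA}\le R_1(\Theta_s,1)\sim2sL$.

For the reverse inequality apply Lemma A.2 with $w=\lfloor n/s\rfloor$, $\tau=\sqrt{2\log w}$ and $\mu=(1-3\delta)\tau$. In one interval, let $J$ be the true position and $\pi_j$ the posterior probabilities. Then $q\le\mathbb E\sum_j\pi_j^2=\mathbb E\pi_J$, and

$$\pi_J\le2\exp\Big\{\mu\Big(\mu+|z_J|-\max_{j\ne J}|z_j|\Big)\Big\}.$$

For large $w$, outside an event of probability $w^{-\delta^2}+\exp(-w^\delta)$, we have $|z_J|\le\delta\tau$ and $\max_{j\ne J}|z_j|\ge(1-\delta)\tau$. There $\pi_J\le2w^{-2\delta(1-3\delta)}$. Since $\log(2M)=o(\log w)$, we get $q(M+4)\to0$. Hence $R^{DA}\ge\{(1-3\delta)^2-o(1)\}\,2sL$. ∎

#### Proof of Theorem 4.1

In units of the noise, level $j$ is an $\ell_p$ ball of radius $\rho(2^j)$, where $\rho(x)=\sqrt n\,x^{-a}$. For $R$, $R^{AD}$ and $R^{DA}$ respectively, let $G(\rho)$ be

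$$\sqrt M\min(\rho^p,\rho),\qquad\min(M^{1-p/2}\rho^p,\sqrt M\rho),\qquad M\min(\rho^p,\rho^2).$$

In each case the value $D\ge1$ in the theorem solves $D=G(\rho(D))$. We must show that the risk has order $D/M$. Choose $j_0$ with $2^{j_0}\le D<2^{j_0+1}$.

*Upper bounds.* Plain averaging at levels $j\le j_0$ costs at most $2D/M$. At level $j=j_0+i$, with $i\ge1$ and $\rho=\rho(2^j)$, proceed as follows.

- For $R$, use $\hat m_\ell$ with $\ell=i$. The values of $\varepsilon$ sum to at most $\min(\rho^p,\rho)$.
- For $R^{AD}$, soft threshold the average at $\sqrt{2i/M}$. We have $\|\bar\theta_{j\cdot}\|_p^p\le M^{1-p}\rho^p$ and $\|\bar\theta_{j\cdot}\|_1\le\rho$, so $\sum_l\min(M\bar\theta_{jl}^2,1)\le G(\rho)$.
- For $R^{DA}$, soft threshold each spectrum at $\sqrt{2i}$. For each $k$, $\sum_l\min((\theta^k_{jl})^2,1)\le G(\rho)/M$.

By (3) or (F4), the risk at this level is at most $C\{2^je^{-i}+iG(\rho)\}/M$ in all three cases. Since $G(\rho(2^j))\le2^{-ap(i-1)}D$, the sum over $i$ is at most $C_{\alpha,p}D/M$.

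*Lower bounds.* Use only level $j_0$. Put $d=2^{j_0}$ and $\rho=\rho(d)$, so that $1\le d\le G(\rho)$. This implies $\mu_0:=\min(\rho,1)\ge M^{-1/2}$. Let

$$s=\min\{d,\max(1,\lfloor\rho^p\rfloor)\},\qquad w=\lfloor d/s\rfloor.$$

Then $sw\ge d/2$, and the ball contains every $s$-sparse vector with entries bounded by $\mu_0$.

For $R$, the inequality $d\le G(\rho)$ gives $w\le2\sqrt M\mu_0$. If $w\le2\sqrt{M_0}$, identical signals in a cube of dimension $s$ give $R\ge cs/M\ge c'd/M$ by (F5). Otherwise $M\ge M_0$, and (8) applies with $\mu\le w/(20\sqrt M)\le\mu_0$.

For $R^{DA}$, we have $w\le2M\mu_0^2$. Lemma A.2 with $\mu^2=w/(80M)\le\mu_0^2/40$ gives $R^{DA}\ge sw/(320M)$, using identical signals.

For $R^{AD}$, suppose first that $d\ge M$. Give each spectrum its own $\lfloor d/M\rfloor$ coordinates, with entries in $[0,\sqrt M]$. This is allowed because $d\le M^{1-p/2}\rho^p$. If $d<M$, give each coordinate its own $\lfloor M/d\rfloor$ spectra, each with a single entry in $[0,\rho]$, and use $d\le\sqrt M\rho$. In both cases the means fill a cube of dimension at least $d/2$ and side at least $1/(2\sqrt M)$. By (F5), $R^{AD}\ge cd/M$. ∎
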